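\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite,float,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cp}{\mathcal{C}_p}

\title{\LARGE \bf Worst-Case Robustness of Value Iteration with Running Model Estimates for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much model error value iteration tolerates in the discrete-time linear quadratic regulator problem when the model estimate may change at every iteration. We consider all problems, of any dimension, with weights $Q,R\succeq I$ and a Riccati solution of norm at most $p\ge2$, and we measure errors in the spectral norm. Started at the Riccati solution, value iteration produces only stabilizing kernels if the errors stay below $\sqrt{p-1+1/p}-\sqrt{p-1}\sim\frac12p^{-3/2}$. A delay line shows that this threshold is exact. For errors $\epsilon\le1/(100p)$, we then study estimates that move by at most $\nu\le2\epsilon$ per iteration, on plants with at most $n$ states. The computed gains are eventually stabilizing if $\min\{p^3\epsilon\nu,\,np^2\epsilon^2\ln(4p)\}$ is below an absolute constant. They can be destabilizing infinitely often if $\min\{p^3\epsilon\nu,\,np^2\epsilon^2\}$ is above another one. In the worst case, a running estimate must therefore be more accurate than a fixed one by a factor of order $\sqrt p$.
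\end{abstract}

\section{Introduction}
Value iteration (VI) is a basic algorithm of approximate dynamic programming \cite{Bertsekas}. For the linear quadratic regulator (LQR) it coincides with the Riccati recursion. With an exact model, its convergence to the Riccati solution $P^*$ is well understood \cite{Lee}, although intermediate iterates need not give stabilizing gains \cite{Bitmead}.

In learning-based control the model is estimated. For a \emph{fixed} estimate, the resulting controller is analyzed in \cite{Mania,Simchowitz}, and \cite{Simchowitz} gives an admissible error that is an inverse polynomial in $\|P^*\|$. Finitely many Riccati steps on a fixed inexact model are treated in \cite{Shi}. Online identification instead supplies a \emph{running} estimate, which differs from one iteration to the next. Song, Wu and Iannelli \cite{SWI} studied VI in this setting, following related work on policy iteration \cite{Pang,SI}. Their Theorem 6 asserts that all iterates remain stabilizing if the errors stay below certain constants, but it leaves the size of these constants open. Two recent works provide lower bounds for neighboring questions. In \cite{Rodriguez}, the orders of the error floors of policy iteration are determined for a fixed plant with inexact evaluations. In \cite{Couthures}, exact worst cases of finite-horizon LQR with a known model are computed over classes of plants, and scaled shifts appear as extremal plants. To our knowledge, no sharp bound is available for VI with running estimates.

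In this work, we find how far the guarantee of \cite{SWI} can be improved over the problems with $Q,R\succeq I$ and $\|P^*\|\le p$. First, with the dimension unrestricted, we compute the largest admissible error in the spectral norm exactly, together with the worst closed-loop spectral radius and the worst cost. The threshold has order $p^{-3/2}$, although the iterates remain bounded for errors up to order $1/p$. Second, for errors at most $1/(100p)$, we show that the loss requires both quickly changing estimates and many states. The dependence on the rate of change is determined up to constants, and the dependence on the dimension up to a logarithmic factor. The estimates in our examples are chosen adversarially.

Section \ref{sec:P} states the problem and collects the tools. Section \ref{sec:E} derives the exact threshold, and Section \ref{sec:D} treats drift and dimension. Section \ref{sec:N} works out an explicit instance, and Section \ref{sec:C} lists what remains open.

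\emph{Notations:} The Euclidean norm is $|x|$, and $|x|_P^2:=x^\top Px$. For matrices, $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ is the spectral radius and $\preceq$ is the semidefinite order. The standard basis vectors are $e_1,e_2,\dots$

\section{Preliminaries and Problem Setting}\label{sec:P}
Consider the system and stage cost
\[
x_{t+1}=Ax_t+Bu_t=\Theta z_t,\qquad \ell(z):=|x|_Q^2+|u|_R^2,
\]
where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $z:=(x,u)$ and $\Theta:=[A\ B]$. For a gain $K$, write $A_K:=A+BK$ and $\ell_K(x):=\ell(x,Kx)$. The gain is \emph{stabilizing} if $\rho(A_K)<1$, and its infinite-horizon cost from $x$ is then denoted by $|x|^2_{P_K}$. For a kernel $P\succeq0$, the Bellman operator and the greedy gain are
\[
|x|^2_{\T_\Theta(P)}:=\min_u\big\{\ell(z)+|\Theta z|_P^2\big\},\qquad
\K_\Theta(P):=-(R+B^\top PB)^{-1}B^\top PA.
\]
The operator $\T_\Theta$ is monotone. If $(A,B)$ is stabilizable and $Q,R\succ0$, it has a unique fixed point $P^*\succeq0$. We set $K^*:=\K_\Theta(P^*)$, $A_*:=A_{K^*}$ and $H:=R+B^\top P^*B$.

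For $p\ge2$, let $\Cp$ be the class of stabilizable problems, of any dimensions, with
\[
Q\succeq I,\qquad R\succeq I,\qquad \|P^*\|\le p .
\]
This normalization is the one used in \cite{Simchowitz,Shi}, and any positive definite weights can be scaled to meet it. It gives $\ell(z)\ge|z|^2$. Throughout, $a:=\sqrt{1-1/p}$, so that $1/(2p)\le1-a\le1/p$.

\subsection{Value Iteration with Running Estimates}
Algorithm \ref{Algo} is the inexact VI of \cite{SWI}. It receives estimates $\hat\Theta_i=[\hat A_i\ \hat B_i]=\Theta+\Delta_i$. We say that they have \emph{error} at most $\epsilon$ if $\|\Delta_i\|\le\epsilon$ for all $i$, and \emph{drift} at most $\nu$ if $\|\Delta_{i+1}-\Delta_i\|\le\nu$ for all $i$.

\begin{algorithm}[H]
\caption{VI with running estimates}\label{Algo}
\begin{algorithmic}
\Require $\{\hat\Theta_i\}$, a kernel $\hat P_0\succeq0$
\For{$i=0,1,\dots$}
\State $\hat K_i=\K_{\hat\Theta_i}(\hat P_i)$,\quad $\hat P_{i+1}=\T_{\hat\Theta_i}(\hat P_i)$
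\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{SWI}, the kernel $\hat P_i$ is called stabilizing if $K_i:=\K_\Theta(\hat P_i)$ is stabilizing. The gain $K_i$ uses the true model, whereas $\hat K_i$ is the gain that the algorithm computes. Stability always refers to one gain applied to the true plant as a time-invariant feedback.

\begin{Definition}[Tolerance of VI]
The tolerance $\epsilon_{\rm VI}(p)$ is the supremum of all $\epsilon$ with the following property. For every problem in $\Cp$ and all estimates with error at most $\epsilon$, Algorithm \ref{Algo} started at $\hat P_0=P^*$ produces only stabilizing kernels.
\end{Definition}

\subsection{Basic Properties}
Completing the square gives
\begin{equation}\label{square}
\ell(z)+|\Theta z|_{P^*}^2=|x|_{P^*}^2+|u-K^*x|_H^2 .
\end{equation}
In particular $|A_*x+Bd|^2_{P^*}\le|x|_{P^*}^2+|d|_H^2$. The adjoint of a contraction is a contraction, so
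\begin{equation}\label{dual}
A_*(P^*)^{-1}A_*^\top+BH^{-1}B^\top\preceq(P^*)^{-1}.
\end{equation}
Let $K=\K_\Theta(P)$. By \eqref{square}, $u=Kx$ minimizes $|u-K^*x|_H^2+(\Theta z)^\top(P-P^*)\Theta z$. The first-order condition and the minimum value give the standard identities
\begin{equation}\label{greedy}
H(K-K^*)=-B^\top(P-P^*)A_K,\qquad \T_\Theta(P)-P^*=A_*^\top(P-P^*)A_K .
\end{equation}
We use two elementary tests.
\begin{itemize}
\item \emph{Stability test.} Suppose that $V\succeq0$, $\theta>0$ and $\theta\ell_K(x)+|A_Kx|_V^2\le|x|_V^2$ for all $x$. Summing along trajectories shows that $K$ is stabilizing and $P_K\preceq V/\theta$.
\item \emph{Instability test.} Suppose that $n_u=1$, $\lambda>\rho(A)$ and $K(\lambda I-A)^{-1}B\ge1$. Then $A_K$ has a real eigenvalue in $[\lambda,\infty)$. Indeed, $\det(sI-A_K)/\det(sI-A)=1-K(sI-A)^{-1}B$ is nonpositive at $s=\lambda$ and tends to $1$ as $s\to\infty$.
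\end{itemize}
The next lemma compares Bellman operators by multiplicative bounds, in the manner of relaxed dynamic programming \cite{Lincoln}.

\begin{Lemma}[Comparison of two models]\label{Lem}
Let $Q,R\succeq I$, $q\ge2$, $\alpha:=\sqrt{1-1/q}$ and $\|\Theta_2-\Theta_1\|\le\delta<1-\alpha$. Let $Y\succeq0$ and $Y':=\T_{\Theta_1}(Y)$ have norm at most $q$. Denote by $c_\pm$ the fixed points of the increasing contractions $\phi_\pm(c):=1/q+(\alpha\pm\delta)^2c$. Then
\[
\T_{\Theta_2}(cY)\preceq\phi_+(c)Y'\ \text{ for }c\ge c_+,\qquad
\T_{\Theta_2}(cY)\succeq\phi_-(c)Y'\ \text{ for }0\le c\le c_- .
\]
Moreover, $1-2q\delta\le1/c_+\le1\le1/c_-\le1+2q\delta$.
\end{Lemma}
\begin{proof}
The last claim follows from $1/c_\pm=1\mp q\delta(2\alpha\pm\delta)$. Fix $x$ with $|x|_{Y'}=1$. For any $u$, the number $s:=\ell(z)$ satisfies $s\ge|x|^2\ge1/q$. Hence
\[
1-s\le\alpha^2qs,\qquad |(\Theta_2-\Theta_1)z|_Y^2\le\delta^2qs .
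\]
For the upper bound, take $u=\K_{\Theta_1}(Y)x$, so that $|\Theta_1z|_Y^2=1-s$. The triangle inequality gives $|\Theta_2z|_Y^2\le1-s+(2\alpha\delta+\delta^2)qs=1-s/c_+$. For $c\ge c_+$ we obtain
\[
s+c|\Theta_2z|_Y^2\le c+s(1-c/c_+)\le c+(1-c/c_+)/q=\phi_+(c).
\]
For the lower bound, let $u$ be arbitrary, so that $|\Theta_1z|_Y^2\ge1-s$. If $\delta>0$, Young's inequality with parameter $\delta/\alpha<1$ gives
\[
|\Theta_2z|_Y^2\ge\Big(1-\frac\delta\alpha\Big)(1-s)-\Big(\frac\alpha\delta-1\Big)\delta^2qs
\ge1-s-(2\alpha\delta-\delta^2)qs=1-s/c_- .
\]
For $\delta=0$ this conclusion is immediate. For $0\le c\le c_-$ it follows that $s+c|\Theta_2z|^2_Y\ge c+s(1-c/c_-)\ge\phi_-(c)$.
\end{proof}

\section{Exact Tolerance of VI}\label{sec:E}
In this section, we prove a guarantee and then construct plants that attain it in the limit. For $0\le\epsilon<1-a$, define
\begin{equation}\label{varrho}
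p_\pm:=\frac1{1-(a\pm\epsilon)^2},\qquad \varrho:=a\,\frac{p_++p_-}{2\sqrt{p_+p_-}} .
\end{equation}

\subsection{A Guarantee for Every Plant}
\begin{Theorem}[Robustness of VI]\label{ThmUp}
Consider a problem in $\Cp$ and estimates with error at most $\epsilon<1-a$. If $\frac{p_-}pP^*\preceq\hat P_0\preceq\frac{p_+}pP^*$, then for all $i\ge0$:
\begin{enumerate}
\item $\frac{p_-}pP^*\preceq\hat P_i\preceq\frac{p_+}pP^*$;
\item $\rho(A_{K_i})\le\varrho$;
\item if $\varrho<1$, then $P_{K_i}\preceq P^*/\big(p(1-\varrho^2)\big)$.
\end{enumerate}
For arbitrary $\hat P_0\succeq0$, these statements hold for $i\ge1$ with $p_\pm$ replaced, also in $\varrho$, by sequences that converge to $p_\pm$.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{Lem} with $Y=Y'=P^*$, $q=p$ and $\delta=\epsilon$. If $\pi^-_0P^*\preceq p\hat P_0\preceq\pi_0^+P^*$ with $0\le\pi_0^-\le p_-$ and $\pi_0^+\ge p_+$, then by monotonicity $\pi^-_iP^*\preceq p\hat P_i\preceq\pi_i^+P^*$, where
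\begin{equation}\label{scalar}
\pi^\pm_{i+1}=1+(a\pm\epsilon)^2\pi_i^\pm .
\end{equation}
The choice $\pi_0^\pm=p_\pm$ proves item 1. For arbitrary $\hat P_0$, take $\pi_0^-=0$ and $\pi_0^+$ large. Then $\pi_i^\pm\to p_\pm$, and the argument below applies with $\pi_i^\pm$ in place of $p_\pm$.

We now use the argument behind the Kantorovich inequality \cite{Greub}. Fix $x$, and put $K:=K_i$ and $c_\pm:=p_\pm/p$. The vectors $\xi:=(Kx,A_Kx)$ and $\xi^*:=(K^*x,A_*x)$ lie in the affine space $\{(u,Ax+Bu)\}$, and $\xi$ minimizes the quadratic form of $G:=\mathrm{diag}(R,\hat P_i)$ on this space. Choose coordinates for these vectors in which $\mathrm{diag}(R,P^*)$ is the identity. Since $c_-\le1\le c_+$, we have $c_-I\preceq G\preceq c_+I$, and so $G^2+c_+c_-I\preceq(c_++c_-)G$. Optimality gives $\xi^\top G\xi=\xi^\top G\xi^*$. Therefore
\[
2\sqrt{c_+c_-}\,|G\xi||\xi|\le|G\xi|^2+c_+c_-|\xi|^2\le(c_++c_-)\,\xi^\top G\xi\le(c_++c_-)|G\xi||\xi^*| .
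\]
With $\kappa:=\varrho^2/a^2\ge1$, this says that $|\xi|^2\le\kappa|\xi^*|^2$. In the original coordinates,
\[
|Kx|_R^2+|A_Kx|_{P^*}^2\le\kappa\big(|x|_{P^*}^2-|x|_Q^2\big).
\]
The bracket is at most $a^2|x|^2_{P^*}$, which proves item 2. It is also at most $(p-1)\ell_K(x)$, so
\[
\ell_K(x)+|A_Kx|_{P^*}^2\le|x|_{P^*}^2+(\kappa-1)(p-1)\ell_K(x).
\]
Since $1-(\kappa-1)(p-1)=p(1-\varrho^2)$, the stability test proves item 3.
\end{proof}

\subsection{A Matching Example}
To attain Theorem \ref{ThmUp}, the estimates must inflate the kernel as much as possible in one direction and deflate it as much as possible in another. The resulting gain error must also act at every time step. A delay line allows both. The distortion is built up on two directions that travel along the line, and it reaches the input only when it is complete.

\begin{Theorem}[Worst case for VI]\label{ThmLow}
Let $p\ge2$, $0<\epsilon<1-a$ and $a<\lambda<\varrho$.
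\begin{enumerate}
\item There are a single-input problem in $\Cp$, with $P^*=pI$ and $\|A\|=a$, and $N$-periodic estimates with error at most $\epsilon$ such that the following holds. For every $\hat P_0\succeq0$ and every $i\in\{N,2N,\dots\}$, we have $\hat K_i=K_i$, and $A_{K_i}$ has a real eigenvalue in $[\lambda,\infty)$. The estimates satisfy $\hat B_i=B$ and $\mathrm{rank}\,\Delta_i\le2$.
\item There are a multi-input problem in $\Cp$ and estimates with error at most $\epsilon$ such that $\rho(A_{K_i})\ge\lambda$ and $\rho(A_{\hat K_i})\ge\lambda$ for every $\hat P_0\succeq0$ and \emph{every} $i\ge N$.
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Parameters.} Let $\pi_k^\pm$ follow \eqref{scalar} from $\pi_0^\pm=p$. For integers $h\ge1$, $m\ge2$ and a real $b>0$, put
\[
\tau:=\frac{\pi_h^+-\pi_h^-}{2\sqrt{(\pi_h^++b^{-2})(\pi_h^-+b^{-2})}},\qquad r:=\frac a\lambda .
\]
We choose $h,m,b$ so large that
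\begin{equation}\label{cond}
\tau^2\sum_{k=1}^{m-1}r^{2k}\ge1 .
\end{equation}
This is possible because the left side tends to $(\varrho^2-a^2)/(\lambda^2-a^2)>1$.

\emph{Plant.} Let $n:=m+h$, and let $S$ be the shift on $\mathbb R^n$, with $Se_k=e_{k+1}$ for $k<n$ and $Se_n=0$. Take
\[
A=aS,\qquad B=be_1,\qquad Q=I+(p-1)e_ne_n^\top,\qquad R=1 .
\]
Since $B^\top A=0$ and $Q+pA^\top A=pI$, we have $P^*=pI$ and $K^*=0$. As $A_*^n=0$, the second identity in \eqref{greedy} shows that $n$ steps with the exact model take every kernel to $P^*$.

\emph{Estimates.} Let $y$ be the unit vector in the direction of $\sum_{k=1}^{m-1}r^ke_{k+1}$. Define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=(\pi_h^++b^{-2})/(\pi_h^-+b^{-2})$, and put
\[
v_j:=S^j(\cos\varphi\,e_1-\sin\varphi\,y),\qquad w_j:=S^j(\sin\varphi\,e_1+\cos\varphi\,y),\qquad 0\le j\le h .
\]
Each pair $v_j,w_j$ is orthonormal. It is orthogonal to $e_1$ if $j\ge1$, and to $e_n$ if $j<h$. One period has length $N:=n+h$. It consists of $n$ exact steps, followed by $h$ steps that use, for $j=h,h-1,\dots,1$ in this order,
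\[
\hat A=S\Lambda_j,\qquad \Lambda_j:=aI+\epsilon\big(v_{j-1}v_{j-1}^\top-w_{j-1}w_{j-1}^\top\big).
\]
The error $\hat A-A=\epsilon(v_jv_{j-1}^\top-w_jw_{j-1}^\top)$ has rank two and norm $\epsilon$.

\emph{Iterates.} We claim that after $k$ perturbed steps, with $j=h-k$, the kernel is
\begin{equation}\label{pattern}
P=pI+(\pi_k^+-p)v_jv_j^\top+(\pi_k^--p)w_jw_j^\top .
\end{equation}
This holds for $k=0$. If it holds with $j\ge1$, then $Pe_1=pe_1$ and $e_1^\top\hat A=0$, so $B^\top P\hat A=0$. The next kernel is therefore $Q+\Lambda_jS^\top PS\Lambda_j$. The second summand has the eigenvalues $(a+\epsilon)^2\pi_k^+$ on $v_{j-1}$, $(a-\epsilon)^2\pi_k^-$ on $w_{j-1}$, $0$ on $e_n$, and $p-1$ on the orthogonal complement of these vectors. Adding $Q$ gives \eqref{pattern} for $k+1$.

\emph{Closed loop.} For $i\in\{N,2N,\dots\}$, the kernel $P=\hat P_i$ is \eqref{pattern} with $k=h$ and $j=0$. The estimate $\hat\Theta_i$ is exact, so $\hat K_i=K_i$. The vector $Pe_1$ lies in the span of $e_1$ and $y$, and $e_1^\top A=0$. Thus
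\[
bK_i=-\frac{e_1^\top Py}{b^{-2}+e_1^\top Pe_1}\,y^\top A
=\frac{(\pi_h^+-\pi_h^-)\sin\varphi\cos\varphi}{(\pi_h^++b^{-2})\cos^2\varphi+(\pi_h^-+b^{-2})\sin^2\varphi}\,y^\top A=\tau y^\top A .
\]
The vector $x:=(1,r,\dots,r^{n-1})$ satisfies $Ax=\lambda(x-e_1)$, and hence $(\lambda I-A)^{-1}B=bx/\lambda$. It follows that $K_i(\lambda I-A)^{-1}B=\tau y^\top x$, which is at least $1$ by \eqref{cond}. The instability test proves item 1.

For item 2, take the direct sum of $N$ copies of this problem. Give copy $k\in\{0,\dots,N-1\}$ an additional $k$ exact steps at the start. The error is still at most $\epsilon$. The first $n$ steps are exact for all copies, so $\hat P_n=pI$ and all later iterates are block diagonal. At each $i\ge N$, item 1 applies to the copy with $k\equiv i\pmod N$.
\end{proof}

Combining the two theorems gives the main result.

\begin{Corollary}[Exact tolerance]\label{Cor}
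For every $p\ge2$,
\[
\epsilon_{\rm VI}(p)=\sqrt{p-1+1/p}-\sqrt{p-1},
\]
and $\epsilon_{\rm VI}(p)\sim\frac12p^{-3/2}$ as $p\to\infty$. For $0<\epsilon<1-a$, the constants in items 2 and 3 of Theorem \ref{ThmUp} are the best possible over $\Cp$.
\end{Corollary}
\begin{proof}
We have $\varrho^2=a^2/(1-g^2)$, where
\[
g:=\frac{p_+-p_-}{p_++p_-}=\frac{2ap\epsilon}{1-p\epsilon^2}
\]
increases from $0$ to $1$ as $\epsilon$ goes from $0$ to $1-a$. Hence $\varrho<1$ if and only if $g<p^{-1/2}$, that is, $\epsilon^2+2\sqrt{p-1}\,\epsilon<1/p$. The stated value is the positive root of the corresponding equation. Theorem \ref{ThmUp} applies below it, and Theorem \ref{ThmLow} with $\lambda=1$ applies between it and $1-a$.

Letting $\lambda\uparrow\varrho$ in Theorem \ref{ThmLow} shows that item 2 is sharp. If $\varrho<1$, the cost from an eigenvector $x$ with eigenvalue at least $\lambda$ is at least $|x|^2/(1-\lambda^2)$, while $|x|_{P^*}^2=p|x|^2$. So item 3 is sharp as well.
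\end{proof}

The threshold is not an effect of the initialization. Below it, every $\hat P_0\succeq0$ leads to stabilizing kernels after finitely many steps. Above it, the examples defeat every initialization.

\begin{Remark}[Relation to \cite{SWI}]
The errors in \cite[Theorem 6]{SWI} are measured in the Frobenius norm. Since the errors in item 1 of Theorem \ref{ThmLow} have rank at most two, no constant $\bar a_v$ for that theorem that is valid throughout $\Cp$ can exceed $\sqrt2\,\epsilon_{\rm VI}(p)$, even if $B$ is known exactly. The example also contradicts the assertion in \cite[Theorem 5]{SWI} that every $P\succeq0$ is stabilizing when $A$ is Schur stable. The proof there uses $\|(I+BR^{-1}B^\top P)^{-1}\|\le1$, which can fail when $BR^{-1}B^\top$ and $P$ do not commute.
\end{Remark}

\section{Effect of Drift and Dimension}\label{sec:D}
The delay line has many states, and its estimates change quickly. In this section, we show that both features are needed and we quantify them. Estimates with error at most $\epsilon$ have drift at most $2\epsilon$, so we work in the range
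\begin{equation}\label{range}
p\ge2,\qquad p\epsilon\le1/100,\qquad 0<\nu\le2\epsilon .
\end{equation}

\subsection{Slow Estimates or Few States}
\begin{Theorem}[Improved robustness of VI]\label{ThmSlow}
Assume \eqref{range}. Consider a problem in $\Cp$ and estimates with error at most $\epsilon$ and drift at most $\nu$. If
\[
\min\big\{p^3\epsilon\nu,\ n_xp^2\epsilon^2\ln(4p)\big\}\le1/400,
\]
then for every $\hat P_0\succeq0$ and all sufficiently large $i$, the gain $\hat K_i$ is stabilizing and $P_{\hat K_i}\preceq2P^*$.
\end{Theorem}
The two cases are proved in Appendices \ref{AppDrift} and \ref{AppDim}.

\begin{Remark}[Fixed and slow estimates]
The first condition holds whenever $\nu\le\epsilon^2$, and in particular for a fixed estimate. Such estimates may thus have error $1/(100p)$. A standard two-point argument shows that no method improves on this order. The scalar problems with $A=Q=R=1$ and $B=\pm(p^2-p)^{-1/2}$ both have $P^*=p$ and have no common stabilizing gain, yet both lie within $(p^2-p)^{-1/2}$ of the estimate $[1\ 0]$.
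\end{Remark}

\subsection{A Matching Example}
One family of plants, a bank of lightly damped oscillators, shows that both conditions are of the right order, apart from the logarithm.

\begin{Theorem}[Failure under drift and dimension constraints]\label{ThmOsc}
There is an absolute constant $C$ with the following property. Assume \eqref{range}, and let $\bar n$ be an integer with
\[
\min\big\{p^3\epsilon\nu,\ \bar np^2\epsilon^2\big\}\ge C .
\]
Then there are a single-input problem in $\Cp$, with $n_x\le\bar n$, $Q=I$ and $R=1$, and periodic estimates with error at most $\epsilon$ and drift at most $\nu$, such that for every $\hat P_0\succeq0$ there are infinitely many $i$ for which neither $K_i$ nor $\hat K_i$ is stabilizing.
\end{Theorem}
\begin{proof}
We make no attempt to optimize constants. Put $C_0:=10^4$ and $C:=28C_0^2$. Let $n$ be the least odd integer with $\sqrt n\ge C_0/(p\epsilon)$. Then $10^{12}\le n\le4C_0^2/(p\epsilon)^2$, and the hypotheses give
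\begin{equation}\label{nchoice}
n\le\bar n,\qquad 7n\epsilon/p\le\nu,\qquad n\le p .
\end{equation}

\emph{Plant.} Let $N:=\lfloor p\rfloor$. Let $U\in\mathbb R^{n\times n}$ be block diagonal, with first block $1$ and then the planar rotations by the angles $2\pi k/N$, $k=1,\dots,(n-1)/2$. Take
\[
A=aU,\qquad B=p^{-1}(1,\sqrt2,0,\dots,\sqrt2,0)^\top,\qquad Q=I,\qquad R=1 .
\]
Then $U^N=I$, $\|U-I\|\le\pi(n-1)/N\le\pi n/p$ and $|B|=\sqrt n/p$. The zero gain has cost kernel $pI$, so the problem lies in $\Cp$.

Orthogonality of the discrete Fourier basis gives $\sum_{t<N}U^tB(U^tB)^\top=Np^{-2}I$. Hence every trajectory satisfies $|x_t-A^tx_0|\le\sqrt Np^{-1}\|u\|_{\ell_2}$ for $1\le t\le N$. By the triangle inequality,
\[
\Big(\sum_{t=0}^Na^{2t}\Big)^{1/2}|x_0|\le\|x\|_{\ell_2}+\|u\|_{\ell_2}.
\]
The sum on the left is at least $(1-1/e)p$. The square of the right side is at most twice the cost. Therefore
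\begin{equation}\label{wellcond}
\tfrac p4I\preceq P^*\preceq pI .
\end{equation}

\emph{A nearby destabilizing kernel.} Let $y:=(I-A)^{-1}B$. Its first entry is $1+a$, so $|y|\ge1$. For any $P\succeq0$ and any $\hat A$, the gain $K=\K_{[\hat A\ B]}(P)$ satisfies
\begin{equation}\label{return}
(1+B^\top PB)(1-Ky)=1+B^\top Py+B^\top P(\hat A-A)y .
\end{equation}
Identity \eqref{square} at $z=(y,1)$ gives $H(1-K^*y)^2=1+|y|^2$, which is the return difference identity \cite{Kalman} at frequency zero. Also $H\le1+n/p\le2$. By \eqref{return}, $1+B^\top P^*y\le\sqrt{H(1+|y|^2)}\le2|y|$. Define
\[
P^\sharp:=P^*-\frac{3\,(By^\top+yB^\top)}{|B|^2|y|}.
\]
Then
\begin{equation}\label{bad}
1+B^\top P^\sharp y\le-|y|,\qquad \|P^\sharp-P^*\|\le6p/\sqrt n\le p/8 .
\end{equation}
Put $X:=p(P^*)^{-1}$ and $Z_0:=p(P^\sharp)^{-1}-X$. By \eqref{wellcond} and \eqref{bad}, $I\preceq X\preceq4I$ and $\|Z_0\|\le192/\sqrt n\le1/2$. Define the $N$-periodic sequences
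\[
Z_{i+1}:=U^\top Z_iU,\qquad P^\sharp_i:=p(X+Z_i)^{-1}.
\]
Then $P_0^\sharp=P^\sharp$ and $0\prec P_i^\sharp\preceq2pI$. We now choose estimates that make $\{P_i^\sharp\}$ a trajectory of VI.

\emph{Estimates.} For $P\succ0$, the matrix inversion lemma gives $\T_{[\hat A\ B]}(P)=I+\hat A^\top(P^{-1}+BB^\top)^{-1}\hat A$. With $f(Y):=(Y^{-1}-I/p)^{-1}=p(I-Y/p)^{-1}-pI$, the Riccati equation becomes
\begin{equation}\label{invric}
a^2f(X)=U^\top(X+pBB^\top)U\succeq I .
\end{equation}
For symmetric $Z$ with $\|Z\|\le1/2$, define
\[
\Gamma(Z):=a^2f(X)+Z,\qquad \Psi(Z):=a^2f(X+Z)-\Gamma(Z),\qquad M(Z):=a\big(I+\Psi\Gamma^{-1}\big)^{-1/2},
\]
where the power is given by the binomial series. The resolvent identity yields
\[
\Psi(Z)-\Psi(Z')=G(Z)(Z-Z')G(Z')-(Z-Z'),\qquad G(Z):=a\big(I-(X+Z)/p\big)^{-1}.
\]
The spectrum of $X+Z$ lies in $[1/2,9/2]$, so $\|G(Z)-I\|\le4.6/p$. Thus $\Psi$ is $(10/p)$-Lipschitz, and $\|\Psi\|\le5/p$ because $\Psi(0)=0$. Since $\Gamma\succeq I/2$, the map $\Gamma^{-1}$ has norm at most $2$ and is $4$-Lipschitz. Hence $\Psi\Gamma^{-1}$ has norm at most $10/p$ and is $(40/p)$-Lipschitz. The binomial series is $1$-Lipschitz on matrices of norm at most $1/3$. Consequently $M$ is well defined and $(40/p)$-Lipschitz, with $M(0)=aI$.

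From $\Gamma(\Gamma^{-1}\Psi)^k=(\Psi\Gamma^{-1})^k\Gamma$ we get $\Gamma M^\top=M\Gamma$. Therefore
\begin{equation}\label{cong}
Mf(X+Z)M^\top=a^{-2}M(I+\Psi\Gamma^{-1})M\,\Gamma=\Gamma .
\end{equation}
Take $\hat A_i:=UM(Z_{i+1})$ and $\hat B_i:=B$. By \eqref{invric} and \eqref{cong}, with $M$ and $\Gamma$ evaluated at $Z_{i+1}$,
\[
\T_{\hat\Theta_i}(P_i^\sharp)=I+pM^\top\Gamma^{-1}M=I+pf(X+Z_{i+1})^{-1}=P^\sharp_{i+1}.
\]
The error is at most $40\|Z_0\|/p\le C_0/(p\sqrt n)\le\epsilon$. Since $\|Z_{i+1}-Z_i\|\le2\|U-I\|\|Z_0\|\le(7n/p)\|Z_0\|$, the drift is at most $7n\epsilon/p$, which is at most $\nu$ by \eqref{nchoice}.

\emph{Closed loop.} Apply Lemma \ref{Lem} with $\Theta_1=\Theta_2=\hat\Theta_i$, $Y=P_i^\sharp$, $q=2p$ and $\delta=0$. Here $c_\pm=1$. Starting from $0\preceq\hat P_0\preceq cP_0^\sharp$ with $c$ large, we obtain $\hat P_i-P_i^\sharp\to0$. In particular, $\hat P_{kN}\to P^\sharp$ as $k\to\infty$. Finally,
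\[
|B^\top P^\sharp(\hat A_0-A)y|\le\frac{\sqrt n}p\cdot2p\cdot\frac{C_0}{p\sqrt n}\,|y|\le\frac{|y|}2 .
\]
By \eqref{bad}, the right side of \eqref{return} is negative at $P=P^\sharp$, both for $\hat A=A$ and for $\hat A=\hat A_0$. By continuity, $K_{kN}y>1$ and $\hat K_{kN}y>1$ for all large $k$. The instability test with $\lambda=1$ completes the proof.
\end{proof}

\section{Numerical Example}\label{sec:N}
The exact threshold is approached with long lines and a large input matrix. At about twice the threshold, an input matrix of norm one and $O(p)$ states suffice. Let $p\ge100$ be an integer. In the proof of Theorem \ref{ThmLow}, take
\[
\epsilon=p^{-3/2},\qquad \lambda=b=1,\qquad h=2p,\qquad m=2p+1,
\]
so that $n=4p+1$. Write $\pi_k^\pm=s_k\pm d_k$. Induction on \eqref{scalar} gives $s_k\ge p$ and $d_{k+1}\ge a^2d_k+2ap\epsilon$. Hence $d_h\ge2ap^2\epsilon(1-e^{-2})\ge1.72\sqrt p$. Also $\pi_h^\pm+1\le p/(1-2p\epsilon)+1\le1.26p$, so $\tau\ge1.36/\sqrt p$. The sum in \eqref{cond} is at least $(p-1)(1-e^{-2})\ge0.85p$. The left side of \eqref{cond} thus exceeds $1.5$, and VI returns a destabilizing gain in every period.

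For $p=100$, the plant has $401$ states and the error is $10^{-3}$, compared with $\epsilon_{\rm VI}(100)\approx5.0\cdot10^{-4}$. The closed-form expressions give $\pi_h^+\approx119.9$, $\pi_h^-\approx84.9$ and $\tau\approx0.172$. The destabilizing kernel therefore differs from $P^*=100I$ in only two eigenvalues, each by less than $20\%$. For $p\ge10^4$, Theorem \ref{ThmSlow} shows that any one of these estimates, if held fixed, would eventually give stabilizing gains.

\section{Conclusion}\label{sec:C}
For LQR problems with $Q,R\succeq I$ and $\|P^*\|\le p$, we have computed the worst-case tolerance of VI to running model estimates in the spectral norm. It has order $p^{-3/2}$, while a fixed estimate allows order $1/p$. For errors at most $1/(100p)$, the range in between is governed by the product of error and drift and by the state dimension. It remains open whether the logarithm in Theorem \ref{ThmSlow} is needed, and the constants in Theorems \ref{ThmSlow} and \ref{ThmOsc} are far apart. The tolerance in the Frobenius norm is determined here only within a factor $\sqrt2$. Estimates produced by a specific identification method may behave better than the worst case and require a separate analysis.

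\appendix
Both parts of the proof of Theorem \ref{ThmSlow} use the following bounds. Put $\eta:=p\epsilon\le1/100$. By Lemma \ref{Lem}, $p_-/p\ge1/(1+2\eta)$ and $p_+/p\le1/(1-2\eta)$. By Theorem \ref{ThmUp}, there is an index $j_0$ such that
\begin{equation}\label{tube}
0.97P^*\preceq\frac{P^*}{1+3\eta}\preceq\hat P_j\preceq\frac{P^*}{1-3\eta}\preceq1.04P^*,\qquad j\ge j_0 .
\end{equation}

\subsection{Proof of Theorem \ref{ThmSlow} for $p^3\epsilon\nu\le1/400$}\label{AppDrift}
\begin{proof}
First, consecutive kernels are close. For $j\ge j_0$, apply Lemma \ref{Lem} with $\Theta_1=\hat\Theta_j$, $\Theta_2=\hat\Theta_{j+1}$, $Y=\hat P_j$, $q=2p$ and $\delta=\nu$. Starting from $0\preceq\hat P_{j_0+1}\preceq c\hat P_{j_0}$ with $c$ large, induction gives $c_j^-\hat P_j\preceq\hat P_{j+1}\preceq c_j^+\hat P_j$. The sequences $c_j^\pm$ converge to points of $[1/(1+4p\nu),1/(1-4p\nu)]$. Since $4p\nu\le0.08$, for all large $i$ we have
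\begin{equation}\label{step}
-5p\nu\hat P_i\preceq\hat P_{i+1}-\hat P_i\preceq5p\nu\hat P_i .
\end{equation}

Fix such an $i\ge j_0$. VI started at $0$ with the fixed model $\hat\Theta_i$ is nondecreasing, and it is bounded by Theorem \ref{ThmUp}. Its limit $\Pi$ solves the Riccati equation of $\hat\Theta_i$ and satisfies $P^*/(1+2\eta)\preceq\Pi\preceq P^*/(1-2\eta)$. Put $E:=\hat P_i-\Pi$ and $E':=\hat P_{i+1}-\Pi$. By \eqref{tube} and \eqref{step},
\begin{equation}\label{Ebounds}
|Ex|_{\Pi^{-1}}\le6\eta|x|_\Pi,\qquad |E'x|_{\Pi^{-1}}\le6\eta|x|_\Pi,\qquad |(E'-E)x|_{\Pi^{-1}}\le6p\nu|x|_\Pi .
\end{equation}
We show that $V:=\Pi-E\Pi^{-1}E$ is a Lyapunov matrix for $K:=\hat K_i$. Note that $0\preceq V\preceq\Pi\preceq2pI$.

Let $x':=(\hat A_i+\hat B_iK)x$. Relations \eqref{square}--\eqref{greedy} hold for the model $\hat\Theta_i$, with $\Pi$ and the corresponding $K_\Pi,H_\Pi$ in place of $P^*,K^*,H$. Evaluating \eqref{dual} at the vector $Ex'$ and using \eqref{greedy} gives
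\[
|E'x|^2_{\Pi^{-1}}+|(K-K_\Pi)x|^2_{H_\Pi}\le|Ex'|^2_{\Pi^{-1}} .
\]
Combining this with \eqref{square} and then with \eqref{Ebounds}, we obtain
\[
\ell_K(x)+|x'|_V^2\le|x|_V^2+|Ex|_{\Pi^{-1}}^2-|E'x|^2_{\Pi^{-1}}
\le|x|_V^2+72\eta p\nu|x|_\Pi^2\le|x|_V^2+0.36\,\ell_K(x).
\]
In particular $|x'|_V^2\le|x|_V^2\le2p\ell_K(x)$. Since $|A_Kx-x'|_V^2\le2p\epsilon^2\ell_K(x)$, the true closed loop satisfies
\[
|A_Kx|_V^2\le|x'|_V^2+2p(2\epsilon+\epsilon^2)\ell_K(x)\le|x'|_V^2+0.05\,\ell_K(x).
\]
The stability test applies with $\theta=0.59$ and gives $P_K\preceq\Pi/0.59\preceq2P^*$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmSlow} for $n_xp^2\epsilon^2\ln(4p)\le1/400$}\label{AppDim}
\begin{proof}
Put $L:=\ln(4p)$ and $E_j:=\hat P_j-P^*$. The main step is to show that, for all large $i$ and all $u,y$,
\begin{equation}\label{claim}
|(Bu)^\top E_iy|\le3\epsilon\sqrt{pn_xL}\;|u|_H|y|_{P^*}.
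\end{equation}
Assume $|u|_H=|y|_{P^*}=1$.

\emph{The optimal trajectory from $Bu$.} Let $\xi_t:=A_*^tBu$, $z_t:=(\xi_t,K^*\xi_t)$ and $g_t:=\sqrt{\ell(z_t)}$. Then $g_t\le|\xi_t|_{P^*}\le a^t$ and $|\xi_t|^2_{P^*}=\sum_{s\ge t}g_s^2$. Since $uu^\top\preceq H^{-1}$, iterating \eqref{dual} gives $\sum_t\xi_t\xi_t^\top\preceq(P^*)^{-1}$. Taking the trace against $P^*$,
\[
\sum_{t\ge0}(t+1)g_t^2=\sum_{t\ge0}|\xi_t|_{P^*}^2\le n_x .
\]
We bound $\sum_tg_t$ by the Cauchy--Schwarz inequality for $t<t_0:=\lceil4p^2\rceil$, and by a geometric series for the rest:
\[
\sum_{t\ge0}g_t\le\sqrt{n_x(1+\ln t_0)}+2pe^{-2p}\le\sqrt{2n_xL}+0.08\le1.5\sqrt{n_xL}.
\]

\emph{The trajectory of the estimated models from $y$.} Let $k:=i-j_0$ and $y_0:=y$. For $0\le t<k$ and $j:=i-1-t$, put $\hat z_t:=(y_t,\hat K_jy_t)$ and $y_{t+1}:=\hat\Theta_j\hat z_t$. Then $|y_t|^2_{\hat P_{j+1}}=\ell(\hat z_t)+|y_{t+1}|^2_{\hat P_j}$. By \eqref{tube}, $\sum_t\ell(\hat z_t)\le1.04$ and $|y_{t+1}|_{\hat P_j}^2\le1.04$.

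\emph{Pairing the trajectories.} Let $W:=\mathrm{diag}(Q,R)$. The first-order conditions for $\hat K_j$ and for $K^*$ give, respectively,
\[
\xi_t^\top\hat P_{j+1}y_t=z_t^\top W\hat z_t+(\hat\Theta_jz_t)^\top\hat P_jy_{t+1},\qquad
\xi_t^\top P^*y_t=z_t^\top W\hat z_t+\xi_{t+1}^\top P^*\Theta\hat z_t .
\]
Subtracting,
\[
\xi_t^\top E_{j+1}y_t=\xi_{t+1}^\top E_jy_{t+1}+(\Delta_jz_t)^\top\hat P_jy_{t+1}+\xi_{t+1}^\top P^*\Delta_j\hat z_t .
\]
Sum over $t<k$. By \eqref{tube}, the boundary term $\xi_k^\top E_{j_0}y_k$ has modulus at most $a^k$. The bounds above and the Cauchy--Schwarz inequality give
\[
|(Bu)^\top E_iy|\le a^k+1.04\,\epsilon\sqrt p\,\Big(\sum_tg_t+\sqrt{n_x}\Big)\le a^k+2.6\,\epsilon\sqrt{pn_xL}.
\]
This proves \eqref{claim} for all large $i$.

\emph{The gain.} Fix $x$. Put $z:=(x,K^*x)$, $d:=(\hat K_i-K^*)x$ and $\hat H:=R+\hat B_i^\top\hat P_i\hat B_i$. Since $RK^*=-B^\top P^*A_*$,
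\[
-\hat Hd=B^\top E_iA_*x+(\hat B_i-B)^\top\hat P_iA_*x+\hat B_i^\top\hat P_i\Delta_iz .
\]
Both $|A_*x|_{P^*}$ and $|z|$ are at most $\sqrt p\,|x|$, and $3\eta\sqrt{n_xL}\le0.15$. Multiplying by $d^\top$ and using \eqref{tube} and \eqref{claim},
\[
|d|_{\hat H}^2\le(0.15+1.04\eta)|d|_H|x|+1.02\eta\,|d|_{\hat H}|x| .
\]
The triangle inequality and \eqref{tube} give $|d|_H\le|d|_{\hat H}/\sqrt{0.97}+\sqrt p\,\epsilon|d|_H$, so $|d|_H\le1.03|d|_{\hat H}$. Hence $|d|_H\le|x|/5$. By \eqref{square}, the stability test applies to $\hat K_i$ with $V=P^*$ and $\theta=24/25$.
\end{proof}

\end{document}
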